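\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\PLOT}{$\mathsf{PLOT}$}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}

\title{How Many Pseudo-Labels Does Exploration Need?\\ Tight Black-Box Regret for the Batched\\ Bank Loan Problem under Smooth Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lender who observes outcomes only for the loans it grants can explore in two ways. It can train on real outcomes and add exploration afterwards, or it can put optimistic pseudo-labels into training. We determine how much the second option is worth when the applicant distribution shifts adversarially with bounded density. The learner handles $T$ applicants in batches of a size it chooses, and accesses a well-specified model class only through a black-box trainer. For fixed model dimension, density bound and number of actions, and up to logarithmic factors, the optimal worst-case regret without pseudo-labels is $T^{2/3}$. Thus no post-hoc scheme improves on $\epsilon$-greedy. Pseudo-label optimism with unit weights, a clipped loss and batches of order $\sqrt T$ has regret $\sqrt T$ for every bounded class of finite pseudo-dimension. Between these extremes, suppose that the trainer is optimal only up to the cost of a few examples and is called polynomially often. With at most $m$ pseudo-labels per call, the optimal regret is then $\sqrt T+\min\{T/m,\,T^{2/3}\}$. Our bounds also match in the dimension, the density bound and the number of actions.
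\end{abstract}

\section{Introduction}

In lending, hiring and spam filtering, a rejected case never reveals its label. A classifier that wrongly rejects some population therefore receives no evidence of its mistake. Pacchiano, Singh, Chou, Berg and Foerster~\cite{plot} call this the \emph{bank loan problem} (BLP). Their algorithm, \PLOT{}, temporarily marks pending applicants as having repaid, retrains, and follows the retrained model.

Their central claim is that optimism belongs inside training. They argue that a model fitted only to accepted applicants can become blind to the features that distinguish a neglected population, and that exploration added afterwards cannot make up for this. They do not prove the claim, and later theory appears to point the other way. For i.i.d.\ applicants, a simple randomization of the predictions of a least squares fit is already minimax optimal~\cite{falcon}. This leaves the question:
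\begin{center}
Can training on invented labels achieve a worst-case regret\\ that no use of honestly trained models can?
\end{center}

We show that it can once the applicant distribution moves, and we find how many invented labels it takes. Let $d$ bound the pseudo-dimension of a well-specified model class, and let $K$ be the number of possible offers, so that $K=1$ in the BLP. The applicant distribution may change arbitrarily, subject to having density at most $1/\sigma$ with respect to an unknown measure. The learner chooses its batch size. It accesses the class through polynomially many calls to a trainer that is optimal up to the cost of $d$ examples. If each call contains at most $m$ pseudo-labels, then in the parameter range of Theorem~\ref{thm:main} the optimal worst-case regret is, up to logarithmic factors,
\begin{equation}\label{eq:rate}
\sqrt{\frac{KdT}{\sigma}}+\min\left\{\frac{dT}{m},\ \Big(\frac{Kd}{\sigma}\Big)^{1/3}T^{2/3}\right\}.
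\end{equation}
Showing only the dependence on $T$ and $m$, there are three regimes.
\begin{center}
\begin{tabular}{lll}
\toprule
Pseudo-labels per training run & Optimal regret & Attained by\\
\midrule
$0\le m\lesssim T^{1/3}$ & $T^{2/3}$ & $\epsilon$-greedy\\
$T^{1/3}\lesssim m\lesssim T^{1/2}$ & $T/m$ & clipped \PLOT{}, batch size $m$\\
$m\gtrsim T^{1/2}$ & $T^{1/2}$ & clipped \PLOT{}, batch size $T^{1/2}$\\
\bottomrule
\end{tabular}
\end{center}
For $m\le d$, and in particular for post-hoc exploration, the $T^{2/3}$ lower bound holds even with an exact trainer and unlimited calls.

Our upper bound also addresses a gap between theory and experiment in~\cite{plot}. The theorem there requires i.i.d.\ applicants, a margin, a pseudo-label weight of order at least $\sqrt t$, and training restricted to a small ball around the applicant. The experiments use weight one and all the data. We show that these experimental settings give the minimax rate, under shift and with no margin, provided that the pseudo-label loss is clipped and is applied to a whole batch of the right size.

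\subsection{Related Work}

\paragraph{Contextual Bandits} One-sided feedback goes back to apple tasting~\cite{apple}. SquareCB~\cite{squarecb} reduces contextual bandits to online regression. FALCON~\cite{falcon} reduces them to offline regression when contexts are i.i.d. RegCB and AdaCB~\cite{regcb,adacb} compute confidence intervals by adding one weighted artificial example to the training set. Recent oracle-efficient algorithms handle adversarial rewards with i.i.d.\ contexts~\cite{buzaglo,bani}. Our rewards are stationary and our contexts shift.

\paragraph{Smoothed Online Learning} Our model of shift is the smoothed adversary of~\cite{rst,hrs}. Block et al.~\cite{bdgr} applied it to contextual bandits with a known base measure. The closest earlier guarantee is due to Block, Rakhlin and Shetty~\cite{brs}. With an unknown base measure, and without batches, they obtain regret $\Ot(\sigma^{-1/2}K^{3/2}d^{1/4}T^{3/4})$ by running SquareCB on empirical risk minimizers. This is a post-hoc method, so our lower bound shows that no refinement of it can reach $\sqrt T$. With full feedback, $\sqrt T$ regret was obtained by Blanchard~\cite{blanchard}, and oracle-efficiently by Voitovych et al.~\cite{vbrs}.

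\paragraph{Optimistic Training Objectives} Biasing the likelihood towards profitable models is an idea of Kumar and Becker~\cite{kb}. It reappears in Feel-Good Thompson sampling~\cite{fg} and in MEX~\cite{mex}. Our clipped loss belongs to this family, and we use the regret decomposition that is standard there. Lemma~\ref{lem:hindsight} is related to the coverability argument of Xie et al.~\cite{xie} and the decoupling lemma of~\cite{brs}. Those arguments need each model to be chosen before the points on which it is tested. \PLOT{} fits its model to those very points, and we handle this with a potential that runs backwards in time.

\paragraph{Oracle Lower Bounds} Hiding a random class behind an optimization oracle follows Hazan and Koren~\cite{hk}. Releasing small new regions one after another is the mechanism behind the full-feedback lower bounds of~\cite{brs,blanchard}. Our Proposition~\ref{prop:all} adapts the latter bound to $K$ offers and batches.

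\section{Setting}

There are $T\ge2$ applicants $x_1,\dots,x_T\in\X$. The actions are $0$, which is rejection, and the offers $1,\dots,K$. The learner fixes a batch size $B\le T$. This splits the applicants into $n=\lceil T/B\rceil$ consecutive batches, and $b(t)$ denotes the batch of applicant $t$. As in~\cite{plot}, the learner sees a whole batch, chooses its actions $a_t$, and then observes a label $y_t\in\{0,1\}$ for each $t$ with $a_t\neq0$.

\paragraph{Reward} Let $\mu(z)=1/(1+e^{-z})$. Given everything else that has happened, $y_t=1$ with probability $\mu(f_\star(x_t,a_t))$. An offer earns $2y_t-1$ and a rejection earns zero. We set $f(x,0)=0$ for every model $f$, and write
\[
g_f=2\mu(f)-1,\qquad g_\star=g_{f_\star},\qquad \Reg(T)=\sum_{t=1}^T\Big(\max_{0\le a\le K}g_\star(x_t,a)-g_\star(x_t,a_t)\Big).
\]
The cross-entropy loss is $\ell(z,y)=-y\log\mu(z)-(1-y)\log(1-\mu(z))$.

\begin{assumption}[Smooth shift]\label{as:smooth}
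There is a probability measure $\nu$, unknown to the learner, such that the conditional law $P_t$ of $x_t$ given the past always satisfies $dP_t/d\nu\le1/\sigma$.
\end{assumption}

\begin{assumption}[Model class]\label{as:class}
$\F$ consists of functions $\X\times[K]\to[-\Lambda,\Lambda]$, where $\Lambda\ge1$, and has pseudo-dimension at most $d$, where $d\ge1$. It contains some $f_\circ$ with $\|f_\circ-f_\star\|_\infty\le\sqrt{d/T}$.
\end{assumption}

ReLU networks with clamped outputs, $p$ unrestricted weights and depth $D$ have $d=\mathcal O(pD\log p)$~\cite{bhlm}. In all our lower bounds $f_\star\in\F$.

\paragraph{Black-Box Training} A \emph{training set} selects some of the applicants seen so far. It gives each of them one weight $w_t\ge0$ and one loss $\ell_t(f)\in[0,2\Lambda]$ that depends only on $f(x_t,\cdot)$. An example is \emph{genuine} if $y_t$ has been observed and $\ell_t(f)=\ell(f(x_t,a_t),y_t)$. Every other example counts as a \emph{pseudo-label}.

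\begin{definition}[Trainers and learners]\label{def:model}
A trainer with tolerance $\zeta\ge0$ answers a training set with some $\hat f\in\F$ such that
\[
\sum_t w_t\ell_t(\hat f)\le\inf_{f\in\F}\sum_tw_t\ell_t(f)+2\Lambda\zeta\max_tw_t.
\]
Its choice among valid answers may depend on the history. It is \emph{exact} if $\zeta=0$. An \emph{$m$-learner} accesses $\F$ only through the trainer, with at most $m$ pseudo-labels per call. A $0$-learner is called \emph{post-hoc}.
\end{definition}

A learner knows the numerical parameters. It may inspect raw inputs, keep every model it has trained, evaluate these models anywhere, randomize, and compute without limit. Post-hoc learners therefore include $\epsilon$-greedy, inverse gap weighting on fitted models, and arbitrary rules built on bootstrap or sliding-window ensembles. \PLOT{} with batch size $B$ is a $B$-learner.

Throughout, $c$ and $C$ are positive absolute constants, and $\Ot$ hides factors polylogarithmic in $T$, $K$ and $1/\sigma$. We make the usual measurability assumptions.

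\section{Pseudo-Label Optimism under Shift}

\paragraph{Overview} Every pending applicant receives a positive pseudo-label of weight one. We attach it to the action that the model itself would choose, which may be rejection.

\begin{definition}[Clipped pseudo-label loss]
For batch $b$, let
\[
\Loss_b(f)=\sum_{t:\,b(t)<b,\ a_t\ne0}\ell(f(x_t,a_t),y_t),\qquad
\Loss_b^{+}(f)=\Loss_b(f)+\sum_{t:\,b(t)=b}\ell\Big(\max_{0\le a\le K}f(x_t,a),\,1\Big).
\]
\end{definition}

When $K=1$, each new term equals $\min\{-\log\mu(f(x_t,1)),\log2\}$. This is the pseudo-label loss of \PLOT{}, capped at its value on the decision boundary. A model gains from optimism only where it actually lends, and there its optimism gets tested. We also omit the two filters that~\cite{plot} applies to the batch.

\begin{algorithm}[h]
\caption{Clipped \PLOT{}}\label{alg}
\textbf{Input:} batch size $B$.\\
For $b=1,\dots,n$:\\
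\hspace*{1em}1. Observe the applicants in batch $b$.\\
\hspace*{1em}2. Call the trainer on $\Loss_b^+$ to obtain $f_b$.\\
\hspace*{1em}3. For each applicant in the batch, play $a_t\in\arg\max_{0\le a\le K}f_b(x_t,a)$.\\
\hspace*{1em}4. Record the observed labels and discard the pseudo-labels.
\end{algorithm}

\begin{theorem}\label{thm:plot}
Let Assumptions~\ref{as:smooth} and~\ref{as:class} hold, let the trainer have tolerance $\zeta$, and let $\delta\in(0,1)$. Put $L=\log\frac{2KT\Lambda}{\sigma\delta}$. With probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
\Reg(T)\le C\left(\frac{T}{B}\,(dL+\zeta\Lambda)+\frac{KBL^2}{\sigma}\right).
\]
If $Kd/\sigma\le T$, $\zeta\le d$ and $\Lambda=\mathcal O(\log T)$, then $B=\lceil\sqrt{\sigma dT/K}\,\rceil$ gives $\E\,\Reg(T)=\Ot(\sqrt{KdT/\sigma})$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The first term reflects memorization: a model can fit about $d$ arbitrary pseudo-labels in each batch. The second is the cost of meeting new populations. No eluder dimension or disagreement coefficient appears.

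For example, fix $K$ and $\sigma$, and let $f_\star$ be bounded and Lipschitz on $[0,1]^s$. A ReLU architecture of logarithmic depth with $\Ot(T^{s/(s+2)})$ weights approximates $f_\star$ to within $T^{-1/(s+2)}$~\cite{yarotsky}. Theorem~\ref{thm:plot} then gives regret $\Ot(T^{(s+1)/(s+2)})$, which is the minimax rate even without shift~\cite{rz}.

\begin{remark}[Why we clip]
Take $K=1$ and two equally likely types of applicant. Let $\F$ consist of the true logits $(1,-10)$ and the false logits $(-1,-1)$. The unclipped pseudo-label loss prefers the false model on a batch with probability $1-e^{-cB}$. That model rejects everyone, so no data arrive. For $B\ge C\log T$, Algorithm~\ref{alg} without clipping therefore has linear regret, whatever weight the pseudo-labels receive.
\end{remark}

\section{The Price of Post-Hoc Exploration}

\paragraph{The Baseline} Our version of $\epsilon$-greedy trains $f_b$ on $\Loss_b$. For each applicant it makes a uniformly random offer with probability $\epsilon$, and otherwise follows $f_b$. It uses no pseudo-labels and does not look ahead within a batch.

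\begin{proposition}\label{prop:greedy}
Let Assumptions~\ref{as:smooth} and~\ref{as:class} hold, with $Kd/\sigma\le T$, $\zeta\le d$ and $\Lambda=\mathcal O(\log T)$. With $B=\lceil\sqrt{\sigma dT}\,\rceil$ and $\epsilon=(Kd/(\sigma T))^{1/3}$, $\epsilon$-greedy has $\E\,\Reg(T)=\Ot\big((Kd/\sigma)^{1/3}T^{2/3}\big)$.
\end{proposition}

\paragraph{Feature Blindness} The next theorem says that improving on this baseline requires many pseudo-labels.

\begin{theorem}\label{thm:lower}
Let $\sigma\le1/2$, $Kd/\sigma\le T$ and $\Lambda=3\log T$. Consider any $m$-learner with any batch size. In each case below, there are a class with $\log_2|\F|\le Cd\log T$, a model $f_\star\in\F$, a fixed sequence $P_1,\dots,P_T$ satisfying Assumption~\ref{as:smooth}, and a trainer of the stated kind for which the bound holds.
\begin{enumerate}
\item[(a)] If $m\le d$, then with an exact trainer and any number of calls,
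\[
\E\,\Reg(T)\ge c\,(Kd/\sigma)^{1/3}T^{2/3}-C.
\]
\item[(b)] For any $m\ge1$, with tolerance $\zeta>0$ and at most $2^\zeta/T$ calls,
\[
\E\,\Reg(T)\ge c\min\big\{\zeta T/m,\ (Kd/\sigma)^{1/3}T^{2/3}\big\}-C.
\]
\end{enumerate}
\end{theorem}

In the construction, small creditworthy groups pass one after another through a large population of defaulters. The class can represent each group, but the trained models ignore a group until one of its members has repaid. Finding such a member by trial costs more than the group is worth. Pseudo-labeling enough applicants forces the trainer to reveal the group before any loan is made.

The separation does not come from the shape of the clipped loss. For $K=1$ the hard class is two-valued, so the clipped loss is an increasing affine function of the ordinary pseudo-label loss.

The remaining term in~\eqref{eq:rate} is unavoidable for every learner.

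\begin{proposition}\label{prop:all}
Let $\sigma\le1/2$, $Kd/\sigma\le T$ and $\Lambda=3\log T$. There is a class of pseudo-dimension at most $d$ on which every learner, with any batch size and full knowledge of the class, has $\E\,\Reg(T)\ge c\sqrt{KdT/\sigma}-C$ for some $f_\star\in\F$ and some sequence satisfying Assumption~\ref{as:smooth}.
\end{proposition}

Both lower bounds are proved in Appendix~\ref{app:lower}. Together with the upper bounds they give our main result.

\begin{theorem}\label{thm:main}
Let $\sigma\le1/2$, $\log^2T\le d\le\sigma T/K$, $\Lambda=3\log T$ and $\zeta=d$. Fix $r\ge1$ and let $T$ be sufficiently large in terms of $r$. Among $m$-learners that make at most $T^r$ calls, the optimal expected regret, in the worst case over trainers and over instances satisfying Assumptions~\ref{as:smooth} and~\ref{as:class}, equals~\eqref{eq:rate} up to factors polylogarithmic in $T$. Here $dT/0=\infty$.
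\end{theorem}

\begin{proof}
For the upper bound, use Proposition~\ref{prop:greedy}, or Theorem~\ref{thm:plot} with $B=\min\{m,\lceil\sqrt{\sigma dT/K}\,\rceil\}$, whichever is better. Both make at most $T$ calls. For the lower bound, apply Theorem~\ref{thm:lower} with $\lfloor d/(C\log T)\rfloor$ in place of $d$, using part~(a) if $m=0$ and part~(b) otherwise. The pseudo-dimension is at most $\log_2|\F|\le d$, and $2^\zeta/T\ge T^r$. Proposition~\ref{prop:all} supplies the square root term.
\end{proof}

\section{Conclusion}

Under smooth shift and black-box training, optimism inside the training objective lowers the optimal regret exponent from $2/3$ to $1/2$. This proves a precise form of the claim that motivated \PLOT{}. The benefit comes from pseudo-labeling many applicants together, and unit weights are enough.

The results have three limits. First, Algorithm~\ref{alg} needs to see about $\sqrt T$ applicants at a time to reach the optimal rate, and it assumes near-global minimization of a nonconvex loss. Second, Theorem~\ref{thm:lower} does not cover learners that read the structure of the class directly, as NeuralUCB~\cite{neuralucb} does through parameter gradients. Third, for exact trainers and $m$ between $d$ and about $\sqrt T$, our upper and lower bounds do not match.

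\section{Statement of Broader Impact}

In our lower bound, a profit-maximizing post-hoc lender does best by rejecting every member of every small new group, although all of them would repay. Theorem~\ref{thm:plot} limits the total of such losses, but gives no guarantee to a particular person or group. Exploratory loans can also harm borrowers who default, and regret does not measure that harm. This work is theoretical and includes no experiments.

\begin{thebibliography}{99}\small
\bibitem{ab} M. Anthony and P. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.
\bibitem{bani} K. Banihashem and M. Hajiaghayi. Near-optimal regret for oracle-efficient adversarial contextual bandits. arXiv:2611.17109, 2026.
\bibitem{bhlm} P. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR}, 2019.
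\bibitem{blanchard} M. Blanchard. Agnostic smoothed online learning without knowledge of the base measure. arXiv:2410.05124.
\bibitem{bdgr} A. Block, Y. Dagan, N. Golowich, and A. Rakhlin. Smoothed online learning is as easy as statistical learning. \emph{COLT}, 2022.
\bibitem{brs} A. Block, A. Rakhlin, and A. Shetty. On the performance of empirical risk minimization with smoothed data. \emph{COLT}, 2024.
\bibitem{buzaglo} G. Buzaglo and E. Hazan. Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760, 2026.
\bibitem{regcb} D. Foster, A. Agarwal, M. Dud\'ik, H. Luo, and R. Schapire. Practical contextual bandits with regression oracles. \emph{ICML}, 2018.
\bibitem{squarecb} D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. \emph{ICML}, 2020.
\bibitem{adacb} D. Foster, A. Rakhlin, D. Simchi-Levi, and Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. \emph{COLT}, 2021.
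\bibitem{hrs} N. Haghtalab, T. Roughgarden, and A. Shetty. Smoothed analysis with adaptive adversaries. \emph{FOCS}, 2021.
\bibitem{hk} E. Hazan and T. Koren. The computational power of optimization in online learning. \emph{STOC}, 2016.
\bibitem{apple} D. Helmbold, N. Littlestone, and P. Long. Apple tasting. \emph{Information and Computation}, 2000.
\bibitem{kb} P. R. Kumar and A. Becker. A new family of optimal adaptive controllers for Markov chains. \emph{IEEE Transactions on Automatic Control}, 1982.
\bibitem{mex} Z. Liu et al. Maximize to explore: One objective function fusing estimation, planning, and exploration. \emph{NeurIPS}, 2023.
\bibitem{plot} A. Pacchiano, S. Singh, E. Chou, A. Berg, and J. Foerster. Neural pseudo-label optimism for the bank loan problem. \emph{NeurIPS}, 2021. arXiv:2112.02185.
\bibitem{rst} A. Rakhlin, K. Sridharan, and A. Tewari. Online learning: Stochastic, constrained, and smoothed adversaries. \emph{NeurIPS}, 2011.
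\bibitem{rz} P. Rigollet and A. Zeevi. Nonparametric bandits with covariates. \emph{COLT}, 2010.
\bibitem{falcon} D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. \emph{Mathematics of Operations Research}, 2022.
\bibitem{vbrs} S. Voitovych, A. Block, A. Rakhlin, and A. Shetty. Oracle-efficient and parameter-free agnostic smoothed online learning. arXiv:2610.10499, 2026.
\bibitem{xie} T. Xie, D. Foster, Y. Bai, N. Jiang, and S. Kakade. The role of coverage in online reinforcement learning. \emph{ICLR}, 2023.
\bibitem{yarotsky} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 2017.
\bibitem{fg} T. Zhang. Feel-Good Thompson sampling for contextual bandits and reinforcement learning. \emph{SIAM Journal on Mathematics of Data Science}, 2022.
\bibitem{neuralucb} D. Zhou, L. Li, and Q. Gu. Neural contextual bandits with UCB-based exploration. \emph{ICML}, 2020.
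\end{thebibliography}

\appendix

\section{Why Clipped Optimism?}\label{app:why}

We first reduce regret to two quantities: a shortfall in optimism, and the prediction error on the actions played. Write
\[
e_f=g_f-g_\star,\qquad v_f(x)=\max_{0\le a\le K}g_f(x,a),\qquad E_b(f)=\sum_{t:\,b(t)<b}e_f(x_t,a_t)^2,
\]
and let $v_\star=v_{f_\star}$. Note that $|e_f|\le2$ and $e_f(x,0)=0$. Define $h(v)=\log(1+v)$ for $v\ge0$ and $h(v)=v$ for $v<0$. On $[-1,1]$ its slope lies in $[1/2,1]$. Since $v_f\ge0$,
\begin{equation}\label{eq:clip}
\ell\Big(\max_{0\le a\le K}f(x,a),1\Big)=\log2-h(v_f(x)).
\end{equation}
If $a$ maximizes $f(x,\cdot)$, then $v_f(x)=g_\star(x,a)+e_f(x,a)$. Hence
\begin{equation}\label{eq:decomp}
\tfrac12\big(v_\star(x)-g_\star(x,a)\big)\le h(v_\star(x))-h(g_\star(x,a))\le h(v_\star(x))-h(v_f(x))+|e_f(x,a)|.
\end{equation}
By~\eqref{eq:clip}, training controls the sum of $h(v_\star)-h(v_f)$ over a batch. The main task is to control the last term.

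\section{Upper Bounds: Proofs of Theorem~\ref{thm:plot} and Proposition~\ref{prop:greedy}}\label{app:upper}

We use a bounded number of events that each fail with probability $\mathcal O(\delta)$. Rescaling $\delta$ changes only the constants.

\paragraph{A Finite Pool} We use the coupling of~\cite{hrs,bdgr}. Let $k=\lceil\sigma^{-1}\log(T/\delta)\rceil$, and draw $2kT$ independent points from $\nu$. Call their multiset $\Z$, and label the first $kT$ of them $Z_{t,j}$, for $t\le T$ and $j\le k$.

To generate $x_t$, scan $Z_{t,1},\dots,Z_{t,k}$ and stop at $Z_{t,j}$ with probability $\sigma\frac{dP_t}{d\nu}(Z_{t,j})$. If the scan never stops, draw afresh from $P_t$. This produces the correct law. Except with probability $T(1-\sigma)^k\le\delta$,
\begin{equation}\label{eq:pool}
x_t\in\{Z_{t,1},\dots,Z_{t,k}\}\quad\text{for all }t.
\end{equation}
Labels and exploration coins are generated with randomness independent of the pool.

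On any $N$ points, a class with range $[-\Lambda,\Lambda]$ and pseudo-dimension $d$ has a sup-norm $\alpha$-cover of size at most $(CN\Lambda/\alpha)^d$ for $\alpha\le1$~\cite[Theorem 12.2]{ab}. We may therefore choose $\G\subseteq\F$, depending only on the multiset $\Z$, that approximates every $f\in\F$ to within $T^{-3}$ on $\Z\times[K]$ and has $\log|\G|\le CdL$.

\begin{lemma}[Likelihood]\label{lem:like}
Let $\beta=CdL$. With probability $1-\mathcal O(\delta)$, for all $b$ and all $f\in\F$,
\[
\Loss_b(f)-\Loss_b(f_\circ)\ge\tfrac14E_b(f)-\beta.
\]
\end{lemma}

\begin{proof}
Condition on the pool and fix $f\in\G$. Consider one observed label, and let $p$ and $p_\star$ be its probabilities of being $1$ under $f$ and $f_\star$. Comparing Hellinger distance with total variation gives
\[
\E\exp\big(-\tfrac12[\ell(f,y)-\ell(f_\star,y)]\big)=\sqrt{pp_\star}+\sqrt{(1-p)(1-p_\star)}\le1-\tfrac12(p-p_\star)^2\le\exp(-e_f^2/8).
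\]
So $\exp\big(\frac18E_b(f)-\frac12[\Loss_b(f)-\Loss_b(f_\star)]\big)$ is a supermartingale. By Ville's inequality and a union bound, with probability $1-\delta$,
\[
\Loss_b(f)-\Loss_b(f_\star)\ge\tfrac14E_b(f)-2\log(|\G|/\delta)\qquad\text{for all }b\text{ and }f\in\G.
\]
The loss is $1$-Lipschitz in the logit and $e_f^2$ is $2$-Lipschitz. On~\eqref{eq:pool}, the inequality therefore extends to $\F$ at an additive cost of $\mathcal O(1)$.

Next let $\Delta=f_\circ-f_\star$. Since $\ell''\le1/4$, we have $\ell(f_\circ,y)-\ell(f_\star,y)\le(\mu(f_\star)-y)\Delta+\Delta^2/8$. By Hoeffding's lemma, the exponential of this quantity has conditional mean at most $e^{\Delta^2/4}\le e^{d/(4T)}$. Ville's inequality gives $\Loss_b(f_\circ)-\Loss_b(f_\star)\le d/4+\log(1/\delta)$ for all $b$, with probability $1-\delta$. Subtracting proves the lemma.
\end{proof}

The next lemma compares the error of each model on its own batch with its error on earlier batches. It holds for all sequences of models at once, so a model may depend on its batch in any way. We need two versions:
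\[
u_f(x,a)=|e_f(x,a)|\ \text{ with }\kappa=K,\qquad\text{or}\qquad u_f(x,a)=\max_{a'}|e_f(x,a')|\ \text{ with }\kappa=1.
\]

\begin{lemma}[Backward potential]\label{lem:hindsight}
Let $\Gamma_\kappa=C(ndL+\kappa BL^2/\sigma)$. In either version, with probability $1-\mathcal O(\delta)$, for all $f_1,\dots,f_n\in\F$, all actions $a_1,\dots,a_T$ and all $\eta\in(0,1]$,
\[
\sum_{t=1}^Tu_{f_{b(t)}}(x_t,a_t)\le\eta\sum_{b=1}^n\ \sum_{t:\,b(t)<b}u_{f_b}(x_t,a_t)^2+\frac{\Gamma_\kappa}{\eta}.
\]
\end{lemma}

\begin{proof}
Write $u_b=u_{f_b}$, and define
\[
\phi_b(x,a)=\frac1T+\sum_{b'>b}u_{b'}(x,a)^2,\qquad \psi_b(x)=\max_a\min\Big\{1,\frac{u_b(x,a)^2}{\phi_b(x,a)}\Big\}.
\]
We claim that $u_b\le\eta\phi_b+2\psi_b/\eta$ pointwise. If $u_b^2\le\phi_b$, this follows from $u_b\le\eta\phi_b+u_b^2/(4\eta\phi_b)$. Otherwise $\psi_b=1$ and $u_b\le2$. Now sum the claim over the pairs $(x_t,a_t)$, with $b=b(t)$. The $\phi$ terms give the double sum in the lemma, plus at most $1$. It remains to prove
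\begin{equation}\label{eq:psi}
\sum_t\psi_{b(t)}(x_t)\le C(ndL+\kappa BL^2/\sigma).
\end{equation}

We have $\phi_{b-1}=\phi_b+u_b^2$, and $\min\{1,z\}\le2\log(1+z)$ for $z\ge0$. For each action, the terms $\log(\phi_{b-1}/\phi_b)$ telescope, with $\phi_0/\phi_n\le1+4T^2$. The maximum defining $\psi_b$ involves at most $\kappa$ distinct nonzero sequences. Hence for every $x$,
\begin{equation}\label{eq:tele}
\sum_{b=1}^n\psi_b(x)\le2\kappa\log(1+4T^2).
\end{equation}

Condition on the multiset $\Z$ and fix $(f_1,\dots,f_n)\in\G^n$. The functions $\psi_b$ are then deterministic. The $Z_{t,j}$ are $kT$ draws without replacement from $2kT$ points, so the conditional law of each draw is at most twice the uniform law on $\Z$. Let $\bar\psi_b$ be the average of $\psi_b$ over $\Z$. Using $e^z\le1+2z$ on $[0,1]$, and then~\eqref{eq:tele},
\[
\E\exp\Big(\sum_{t,j}\psi_{b(t)}(Z_{t,j})\Big)\le\exp\Big(4kB\sum_b\bar\psi_b\Big)\le\exp\big(8kB\kappa\log(1+4T^2)\big).
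\]
By Markov's inequality and a union bound, with probability $1-\delta$ every sequence in $\G^n$ satisfies
\[
\sum_{t,j}\psi_{b(t)}(Z_{t,j})\le8kB\kappa\log(1+4T^2)+n\log|\G|+\log(1/\delta).
\]
Since $\psi_b\ge0$, this and~\eqref{eq:pool} prove~\eqref{eq:psi} for $\G^n$.

Finally, replace an arbitrary sequence in $\F^n$ by its approximation in $\G^n$. On the pool, $u_b^2$ changes by at most $2T^{-3}$ and $\phi_b$ by at most $2T^{-2}$. The function $\min\{1,z/\phi\}$ is $T$-Lipschitz in each variable for $\phi\ge1/T$. So the left side of~\eqref{eq:psi} changes by at most $4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plot}]
The trainer ensures $\Loss_b^+(f_b)\le\Loss_b^+(f_\circ)+2\Lambda\zeta$. The pseudo-label losses of $f_\circ$ and $f_\star$ differ by at most $\sqrt{d/T}$ per applicant. By~\eqref{eq:clip} and Lemma~\ref{lem:like}, summing over batches gives
\[
\sum_t\big[h(v_\star(x_t))-h(v_{f_{b(t)}}(x_t))\big]\le n(\beta+2\Lambda\zeta)+\sqrt{dT}-\frac14\sum_bE_b(f_b).
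\]
Lemma~\ref{lem:hindsight} with $\kappa=K$ and $\eta=1/4$ gives
\[
\sum_t|e_{f_{b(t)}}(x_t,a_t)|\le\frac14\sum_bE_b(f_b)+4\Gamma_K.
\]
When we add these, the squared errors cancel. By~\eqref{eq:decomp},
\[
\tfrac12\Reg(T)\le n(\beta+2\Lambda\zeta)+\sqrt{dT}+4\Gamma_K.
\]
Now use $n\le2T/B$ and $\sqrt{dT}\le dT/B+B$. For the bound in expectation, take $\delta=1/T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:greedy}]
Take $\delta=1/T$ and write $u_f(x)=\max_a|e_f(x,a)|$. Lemma~\ref{lem:like} gives $E_b(f_b)\le4(\beta+2\Lambda\zeta)=\Ot(d)$.

Condition on the pool and fix $f\in\G$. The variable $X_t=e_f(x_t,a_t)^2/4$ lies in $[0,1]$. Given $x_t$ and the past, its mean is at least $\epsilon u_f(x_t)^2/(4K)$. Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\sum_t\big(\epsilon u_f(x_t)^2/(8K)-X_t\big)$ is a supermartingale. The same union bound and approximation as in Lemma~\ref{lem:like} give, for all $b$ and $f\in\F$,
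\[
\sum_{t:\,b(t)<b}u_f(x_t)^2\le\frac{CK}{\epsilon}\big(E_b(f)+\beta\big).
\]
Apply Lemma~\ref{lem:hindsight} with $\kappa=1$ and $\eta=\sqrt{\epsilon/K}$ to get
\[
\sum_tu_{f_{b(t)}}(x_t)=\sqrt{K/\epsilon}\cdot\Ot(nd+B/\sigma)=\Ot\big(\sqrt{KdT/(\sigma\epsilon)}\big).
\]
A greedy decision has regret at most $2u_{f_{b(t)}}(x_t)$, and exploration costs at most $2\epsilon T$ in expectation. The stated $\epsilon$ balances the two terms.
\end{proof}

\section{Lower Bounds: Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:all}}\label{app:lower}

A \emph{rule} is a map $\pi:\X\to\{0,\dots,K\}$. It defines a model $f_\pi$, which for $a\ge1$ has $f_\pi(x,a)=\Lambda$ if $a=\pi(x)$ and $f_\pi(x,a)=-\Lambda$ otherwise. Suppose $f_\star=f_\pi$. As $\Lambda=3\log T$, with probability at least $1-T^{-2}$ exactly the offers with $a_t=\pi(x_t)$ are repaid. Since $0\le\Reg(T)\le2T$, changing the experiment on an event of probability $\mathcal O(1/T)$ changes expected regret by $\mathcal O(1)$. We may therefore treat labels as noiseless, with rewards $\pm1$.

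\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $q_0=\frac1{16}(Kd/(\sigma T))^{1/3}\le\frac1{16}$. Put $q=q_0$ in case~(a), and $q=\min\{q_0,\zeta/(6m)\}$ in case~(b). We construct a random instance on which $\E\,\Reg(T)\ge qT-C$. Some fixed instance then satisfies the same bound.

\emph{Step 1: the instance.} Divide time into $M=\lceil T/H\rceil$ phases of length $H$, the last possibly shorter, where
\[
H=\Big\lceil\frac{Kd}{16q^2}\Big\rceil\le\frac{Kd}{8q^2}.
\]
Partition a finite set $\X$ uniformly at random into a \emph{bad} set of size $T^9$ and groups $G_{i,j}$ of size $T^3$, for $i\le d$ and $j\le M$. Give each point an independent uniform offer $\alpha(x)\in[K]$. In phase $j$, an applicant is uniform on the bad set with probability $1-q$, and uniform on $G_{i,j}$ with probability $q/d$ for each $i$.

Let $\nu$ spread mass $1/2$ uniformly on the bad set and $1/2$ uniformly on the union of the groups. The density of $P_t$ is at most $2\le1/\sigma$ on the bad set. On the groups it is at most
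\[
2qM\le2q+\frac{32q^3T}{Kd}\le\frac18+\frac1{128\sigma}\le\frac1\sigma.
\]

For cutoffs $\theta\in\{0,\dots,M\}^d$, let $\pi_\theta(x)=\alpha(x)$ if $x\in G_{i,j}$ with $j\le\theta_i$, and let $\pi_\theta(x)=0$ otherwise. The class $\F$ contains all $f_\pi$ such that $\pi$ is obtained from some $\pi_\theta$ by overriding its value on at most $d$ points. The true rule is $\pi_{(M,\dots,M)}$. Since $d,K,M\le T$,
\[
\log_2|\F|\le d\log_2\big((M+1)|\X|(K+1)\big)\le Cd\log T.
\]
Two applicants coincide with probability at most $1/T$. We may therefore sample without replacement within each part of $\X$.

\emph{Step 2: a blind trainer.} Call $G_{i,j}$ \emph{exposed} once one of its members has repaid or phase $j$ has ended. The exposed groups are exactly those with $j\le\bar\theta_i$, for some current vector $\bar\theta$. The \emph{blind} trainer minimizes the loss exactly over the models with $\theta\le\bar\theta$, allowing overrides. It breaks ties by a fixed order on rules.

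We give the learner extra information. It sees $x_1,\dots,x_T$ at the start, and sees each label immediately. When a group is exposed, it is told all members of the group and their offers $\alpha$. This information determines every answer of the blind trainer, so the trainer reveals nothing further. A learner with any batch size can be simulated in this experiment.

\emph{Step 3: what the learner knows.} The \emph{mark} of an applicant is either ``bad'' or the pair consisting of its group and its offer $\alpha$. Marks are independent across applicants. Because the partition is uniform, $(x_1,\dots,x_T)$ is a uniformly random sequence of distinct points, independent of the marks.

Disclosing a group reveals which applicants belong to it, and their offers. Its other members form a uniformly random subset of the remaining non-applicant points, of a size determined by what was just revealed. They carry no information about the other marks.

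Call an applicant \emph{unresolved} if it is not in an exposed group. Fix the learner's random seed. Each possible transcript then restricts every mark separately. For an unresolved applicant, it excludes the exposed groups and, if an offer was made and failed, the marks with that offer. It never excludes ``bad''. Consequently, given the transcript:
\begin{enumerate}
\item[(i)] the marks of unresolved applicants are independent;
\item[(ii)] each of them is ``bad'' with probability at least $1-q$;
\item[(iii)] any specified pair of a group and an offer has probability at most $\frac{q}{dK(1-q)}\le\frac{2q}{dK}$.
\end{enumerate}

\emph{Step 4: the blind answers are valid.} In case~(a), the rule $\pi_{\bar\theta}$ gives every genuine example its smallest possible loss. There are at most $d$ pseudo-labeled applicants. Override the rule on each of them with the value that minimizes its loss. The resulting model minimizes every term of the training loss separately, so the blind trainer is exact.

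In case~(b), take an exact minimizer with cutoffs $\theta$. Replace $\theta$ by the coordinatewise minimum of $\theta$ and $\bar\theta$, and keep the overrides. The model changes only at pairs $(x,\alpha(x))$ with $x$ in an unexposed group. No genuine example uses such a pair, because that offer would have been repaid. So the blind answer has tolerance $\zeta$ whenever at most $\zeta$ of the pseudo-labeled applicants lie in unexposed groups.

By (i) and (ii), their number is conditionally dominated by a $\mathrm{Binomial}(m,q)$ variable. Since $\zeta\ge6qm$, the Chernoff bound shows that it exceeds $\zeta$ with probability at most $2^{-\zeta}$. All blind answers are therefore valid except with probability $1/T$.

In both cases, the actual trainer gives the blind answer when that is valid, and an exact minimizer otherwise. It suffices to bound the regret against the blind trainer.

\emph{Step 5: exploration does not pay.} Call an offer to an unresolved applicant a \emph{probe}. Every repayment is either a successful probe, or comes from a later member of a group that a probe exposed during the same phase. Credit each probe with its own reward and, if it succeeds, with one unit for every later applicant in its group. The total reward is at most the total credit.

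Condition on the transcript before a probe. By (ii), the probe loses one unit with probability at least $1-q$. By (iii), it succeeds with probability at most $2q/K$. Given success and the identity of the group, (i) and (iii) bound the expected number of later members by $H\cdot2q/d\le K/(4q)$. The expected credit of the probe is thus at most
\[
-(1-q)+\frac{2q}{K}\Big(1+\frac{K}{4q}\Big)\le-\frac12+3q<0.
\]
The learner's expected total reward is therefore at most zero, while the true rule earns $qT$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:all}]
The inputs are a dummy point $*$ and the pairs $(i,u)$, where $i\le d$ and $u$ is a word of length less than $T$ over $\{0,\dots,K\}$. Given words $\omega_1,\dots,\omega_d$ of length $T$, let $\pi_\omega(i,u)$ be the letter of $\omega_i$ that follows $u$ if $u$ is a prefix of $\omega_i$. Let $\pi_\omega$ be zero elsewhere, and let $\F=\{f_{\pi_\omega}\}$.

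A model is positive at $((i,u),a)$ exactly when $ua$ is a prefix of $\omega_i$. For a fixed $i$, any two such conditions are nested or incompatible, so two such pairs cannot be shattered. The class is two-valued, so its pseudo-dimension is at most $d$.

Let $q=\frac18\sqrt{Kd/(\sigma T)}\le\frac18$ and $H_0=Kd/(2q)$. Use phases of length $H=B\max\{1,\lfloor H_0/B\rfloor\}\ge H_0/2$. These consist of whole batches, and their number is $M\le1+4qT/(Kd)$. Draw $\omega$ uniformly at random. In phase $j$, for each $i$, the applicant equals $i$ paired with the first $j-1$ letters of $\omega_i$ with probability $q/d$. Otherwise it equals $*$.

Let $\nu$ put mass $1/2$ on $*$ and spread the rest over these $dM$ points. The densities are at most $\max\{2,2qM\}\le1/\sigma$, because $2qM\le\frac14+\frac1{8\sigma}$.

Condition on $x_t\ne*$, and let $N$ count the occurrences of $x_t$ in earlier batches. If $H\le H_0$, then $\E N\le H_0q/d=K/2$. If $H>H_0$, the phase is a single batch and $N=0$.

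The correct action at $x_t$ is a uniform letter, independent of $N$. Fix all other randomness. As long as its offers at this point fail, the learner follows one fixed transcript. Along it, the learner tries at most $N$ offers before making its present choice. It is therefore correct for at most $N+1$ of the $K+1$ letters. Its probability of being correct is at most $(K/2+1)/(K+1)\le3/4$. Every incorrect action costs at least one unit, so $\E\,\Reg(T)\ge qT/4-C$.
\end{proof}

\end{document}
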